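# In-Sample and Out-of-Sample Fit with Unit Roots and Feedback: An Exact Relation and its Implications for Model Selection and Qrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2007) showed that, in regular estimation problems, each unit of in-sample overfit is repaid by a unit of expected out-of-sample underfit. We ask what becomes of this law in regressions with unit roots, trends, or feedback, where the overfit is no longer $\chi^2$. An exact relation survives. The overfit, weighted by the underfit, is distributed as the overfit weighted by the leverage of the next observation, plus an independent $\chi^2_{(2)}$. With one regressor the leverage-weighted $t$-ratio is standard normal, even if it is a Dickey–Fuller statistic. With several, its Fisher information relative to the normal law is at most $4\kappa_0/\kappa_1$, where $\kappa_0$ is the expected underfit without the tested regressor and $\kappa_1$ is the underfit that this regressor adds. The bound is sharp. We obtain the forecast risk of rules that shrink towards a true restriction, and a necessary and sufficient condition for a rule to do no worse than least squares in every design. Qrinkage satisfies the condition. AIC and other pretests do not.

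*Keywords:* Qrinkage, Unit Roots, Leverage, Model Selection, Model Averaging, Forecasting.

## 1 Introduction

Many of the variables that economists forecast are highly persistent, and so are many of their predictors. The link between in-sample and out-of-sample fit in Hansen (2007) does not cover such variables. It requires that the curvature of the criterion settle down to a constant, the same in both samples. With a unit root the curvature stays random, and it depends on the shocks that produced the overfit.

Hansen (2007, Section 5.1.2) nevertheless singles out this case. He suggests that *qrinkage*, which moves an estimate towards a gravity point until a set amount of fit has been given up, should be especially useful at a unit root, because least squares is biased there. To assess this we need to know how overfit and underfit are related when the regular theory fails. The main contribution of this paper is to determine that relation (Theorems 1, 3 and 5).

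Consider a first-order autoregression without intercept, fitted to a random walk with unit error variance. The overfit converges to $\tau^2$, and $n$ times the one-step underfit converges to $h\tau^2$, where

$$\tau=\frac{\int_0^1B\,dB}{(\int_0^1B^2)^{1/2}},\qquad h=\frac{B(1)^2}{\int_0^1B^2},$$

and $B$ is a Brownian motion. So the price of a unit of overfit is the random leverage $h$. The Dickey–Fuller variable $\tau$ is negative with probability $0.683$. Yet, for every measurable $g\ge0$,

$$\mathrm E\{h\,g(\tau)\}=2\,\mathrm E\,g(Z),\qquad Z\sim\mathrm N(0,1). \tag{1}$$

When samples are weighted by how much they matter for the forecast, the bias disappears. This changes once there is a second regressor, even an intercept, and our results say by how much.

Some comments on the results and on earlier work:

- The *mean* underfit is known in many cases. Wei (1987) showed that it accumulates like the log determinant of the moment matrix. Ing (2001) obtained the constant 2 for the random walk, and Ing, Lin, and Yu (2009) and Ing, Sin, and Yu (2010) treat more general integrated autoregressions. We determine how the underfit is distributed across values of the in-sample statistic. This is what is needed to evaluate selection and shrinkage.

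- The single-regressor identity (1) has close relatives. It is a limit-distribution counterpart of the almost sure central limit theorem for scalar martingales; see Bercu (2004). It can also be understood by combining sampling at fixed information (Lai and Siegmund, 1983) with random Brownian scaling (Yor, 1995). The vector results of Bercu, Cénac, and Fayolle (2009) require a scalar multiple of the moment matrix to converge almost surely, which excludes unit roots. To our knowledge the results below for several regressors are new.

- Diebold and Kilian (2000) study forecasting after a unit root test by simulation. B. E. Hansen (2010) evaluates pretesting and averaging in local-to-unity autoregressions and cautions against pretesting. Theorem 6 isolates a defect of pretesting and characterizes the rules that are free of it.

- The proofs use the recursion for the overfit in Lai and Wei (1982), integration by parts in the manner of Stein (1981), and the argument by which Bogachev and Röckner (1995) bound the Fisher information of an invariant measure.

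Our results concern one-step forecasts and a gravity model that is true. As in Hansen (2007), expectations are those of the limit distributions.

## 2 Theoretical Results

Consider the regression

$$y_t=x_t^{\mathrm T}\beta_0+\varepsilon_t,\qquad x_t=(z_t^{\mathrm T},w_t^{\mathrm T})^{\mathrm T},$$

where $z_t$ has dimension $k_0\ge0$, $w_t$ has dimension $k_1\ge1$, and $k=k_0+k_1$. The criterion $Q$ is minus the sum of squared errors. The sample $\mathcal X$ holds the first $n$ observations and $\mathcal Y$ holds the next one. With $V_n=\sum_{t\le n}x_tx_t^{\mathrm T}$ and $M_n=\sum_{t\le n}x_t\varepsilon_t$, define

$$T_n=M_n^{\mathrm T}V_n^{-1}M_n,\qquad h_n=n\,x_{n+1}^{\mathrm T}V_n^{-1}x_{n+1},\qquad e_n=\sqrt n\,x_{n+1}^{\mathrm T}V_n^{-1}M_n .$$

All statistics are set to zero when $V_n$ is singular. The *overfit* is $T_n=Q(\mathcal X,\hat\beta)-Q(\mathcal X,\beta_0)$. The out-of-sample fit $Q(\mathcal Y,\hat\beta)-Q(\mathcal Y,\beta_0)$ has conditional mean $-e_n^2/n$, so we call $e_n^2$ the *underfit*. The *leverage* $h_n$ is the textbook estimate of the underfit.

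The *small model* estimates the coefficients on $z_t$ and holds those on $w_t$ at their true values. Its statistics are $T_n^0,h_n^0,e_n^0$, and they are zero if $k_0=0$. Now regress $w_t$ on $z_t$ in-sample. Let $D_n$ be the sum of the outer products of the residuals, $N_n$ the sum of the residuals times $\varepsilon_t$, and $\tilde w_n$ the error made in predicting $w_{n+1}$. Partitioned inversion gives

$$\begin{aligned}S_n&=T_n-T_n^0=N_n^{\mathrm T}D_n^{-1}N_n,\\ p_n&=h_n-h_n^0=n\,\tilde w_n^{\mathrm T}D_n^{-1}\tilde w_n,\\ d_n&=e_n-e_n^0=\sqrt n\,\tilde w_n^{\mathrm T}D_n^{-1}N_n,\end{aligned}$$

so that $d_n^2\le p_nS_n$. When $k_1=1$ we also define the $t$-ratio $\tau_n=N_n/\sqrt{D_n}$ and $u_n=\sqrt n\,\tilde w_n/\sqrt{D_n}$. Then $S_n=\tau_n^2$, $p_n=u_n^2$, and $d_n=u_n\tau_n$.

**Assumption 1** *(i) For some filtration, $\varepsilon_t$ and $x_{t+1}$ are $\mathcal F_t$-measurable, $\mathrm E(\varepsilon_{t+1}|\mathcal F_t)=0$, $\mathrm E(\varepsilon_{t+1}^2|\mathcal F_t)=1$, and $\mathrm E(|\varepsilon_{t+1}|^3|\mathcal F_t)$ is bounded by a constant.*

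*(ii) The vector $(T_n,h_n,e_n,T_n^0,h_n^0,e_n^0)$, together with $(\tau_n,u_n)$ if $k_1=1$, converges in distribution. Limits are written without the subscript.*

*(iii) $\kappa=\mathrm E\,h$ is positive and finite, and $\log\det V_n/\log n\xrightarrow{p}\kappa$.*

The unit variance is a normalization. Since $\log\det V_{n+1}-\log\det V_n=\log(1+h_n/n)$, part (iii) asks that the limit law of the leverage account for the growth of information. We write $\kappa_0=\mathrm E\,h^0$ and $\kappa_1=\mathrm E\,p=\kappa-\kappa_0$.

**Theorem 1** *Under Assumption 1, for every measurable $g\ge0$,*

$$\mathrm E\{e^2g(T)\}=\mathrm E\{h\,g(T+\chi^2_{(2)})\}, \tag{2}$$

*where $\chi^2_{(2)}$ is independent of $(T,h)$. The same holds for the small model. In particular, $\mathrm E\,e^2=\kappa$ and $\mathrm E(e^0)^2=\kappa_0$.*

**Remark.** In the regular case with iid observations, $\kappa=k$ and $T\sim\chi^2_{(k)}$ is independent of $h$. Then (2) reduces to $\mathrm E(e^2|T)=T$, which is the one-step form of Hansen's law.

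**Remark.** By (2), $\mathrm{cov}\{g(T),e^2-h\}\ge0$ for every bounded increasing $g$. If $\mathrm E(hT)<\infty$, then $\mathrm E\{T(e^2-h)\}=2\kappa$. So in every design, good in-sample fit goes with an underfit that exceeds its textbook estimate.

The next result verifies Assumption 1 for regressors with a scaling limit. Examples are polynomial trends, integrated and nonstationary fractional processes, and positive integer powers of these. The regressors may be correlated with past errors.

**Proposition 2** *Suppose that Assumption 1(i) holds. Let $K_n=\mathrm{diag}(n^{H_1},\ldots,n^{H_k})$ with $H_i\ge0$, and suppose that*

$$\Big(K_n^{-1}x_{\lfloor ns\rfloor+1},\ n^{-1/2}\sum_{t\le ns}\varepsilon_t\Big)\Rightarrow(X(s),B(s))\quad\text{on }[0,1],$$

*where the limit is continuous and $\int_0^1XX^{\mathrm T}$ is almost surely nonsingular. Then Assumption 1 holds, with $\kappa=\sum_{i\le k}(2H_i+1)$ and $\kappa_0=\sum_{i\le k_0}(2H_i+1)$.*

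### 2.1 The $t$-Ratio from an Out-of-Sample Viewpoint

Let $k_1=1$ and $\kappa_1>0$. A change in the coefficient on $w_t$ affects the forecast in proportion to $u$. The relevant distribution of the $t$-ratio is therefore the *leverage-weighted* law,

$$\nu(A)=\kappa_1^{-1}\,\mathrm E\big[u^2\,1\{\tau\in A\}\big].$$

**Theorem 3** *Under Assumption 1, $\nu$ has a finite second moment and an absolutely continuous density $f$, and*

$$I(f)\equiv\int\Big\{\frac{f'(t)}{f(t)}+t\Big\}^2f(t)\,dt\ \le\ \frac{4\kappa_0}{\kappa_1}. \tag{3}$$

**Remark.** The relative Fisher information $I(f)$ is zero only for the standard normal density $\phi$. It bounds the squared mean of $\nu$. Thus the non-normality of an in-sample statistic is limited by a ratio of two out-of-sample losses. For the Dickey–Fuller statistic the bound is 0 without deterministic terms, 2 with an intercept, and 8 with an intercept and a trend.

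Setting $\kappa_0=0$ gives the following.

**Corollary 4** *Under Assumption 1 with $k=1$, we have $\mathrm E\{h\,g(\tau)\}=\kappa\,\mathrm E\,g(Z)$ for every measurable $g\ge0$.*

**Example 1** *For the random walk, $H_1=\frac12$ and $\kappa=2$, which gives (1). If $f_{\mathrm{DF}}$ is the Dickey–Fuller density, then*

$$\mathrm E(e^2|\tau)=\frac{2\phi(\tau)}{f_{\mathrm{DF}}(\tau)}\,\tau^2 .$$

*The one-for-one rate is replaced by twice a likelihood ratio. The 31.7% of samples with an explosive estimate account for exactly half of the expected underfit.*

### 2.2 Designs with Feedback

We now show that (3) cannot be improved. For a bounded function $b$, let $f_b$ be the density proportional to $\exp\{-t^2/2-2\int_0^tb\}$. Note that $I(f_b)=4\int b^2f_b$.

**Theorem 5** *Let $b$ be smooth and bounded, and let $4r>I(f_b)$. There is a sequence of designs with $k_0=k_1=1$ and iid Gaussian errors, each satisfying Assumption 1, along which $\kappa_0/\kappa_1\to r$ and $f\to f_b$ pointwise. The densities have a common bound $Ce^{-t^2/4}$.*

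So two regressors suffice to approximate any density of this form that lies strictly within the bound.

**Example 2** *Let $z_t=1$ and let the errors be iid Gaussian. Choose $w_{n+1}$ so that*

$$u_n=n^{-1/2}\sum_{t\le n}\varepsilon_t\pm\vartheta,$$

*with independent fair signs. The regressor then responds to past errors, as in the inconsistency example of Lai and Wei (1982). This is the case $b=1$, $\gamma=0$ in the proof of Theorem 5. Here $\kappa_0=1$ and $\kappa_1=1+\vartheta^2$. As $\vartheta\downarrow0$ we have $\nu\to\mathrm N(-2,1)$, and equality holds in (3) in the limit.*

## 3 Implications

Let $k_1=1$. A *rule* $\delta$ places the coefficient on $w_t$ at $\delta(\tau_n)$ standard errors from its value in the small model, and then refits the other coefficients. The small and large models correspond to $\delta(t)=0$ and $\delta(t)=t$. We require that $\delta$ be continuously differentiable, with bounded derivative, except at finitely many points. Its jump at $t$ is denoted by $\Delta\delta(t)$. The expected underfit of the rule is

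$$R(\delta)=\mathrm E\{e^0+u\,\delta(\tau)\}^2 .$$

Because the small model is true, it is a modest demand that a rule do no worse than the large model. We call $\delta$ *safe* if $R(\delta)\le\kappa$ in every design that satisfies Assumption 1.

**Theorem 6** *Under Assumption 1 with $k_1=1$ and $\kappa_1>0$,*

$$R(\delta)=\kappa_0+\kappa_1\Big\{\int(\delta'-t\delta+\delta^2)f\,dt+\sum_t\Delta\delta(t)f(t)\Big\}. \tag{4}$$

*A rule is safe if and only if it has no upward jump and*

$$\delta'(t)-t\delta(t)+\delta(t)^2\le1$$

*at all but finitely many $t$.*

### 3.1 Model Selection

A pretest with critical value $\lambda>0$ is the rule $\delta(t)=t\,1\{|t|>\lambda\}$, and AIC has $\lambda=\sqrt2$. By (4),

$$R(\delta)-\kappa=\kappa_1\Big[\lambda\{f(-\lambda)+f(\lambda)\}-\int_{-\lambda}^{\lambda}f\,dt\Big].$$

The bracket is the error of the trapezoid rule on the acceptance region. It is negative when $f=\phi$, so that in regular problems it always pays to test a true restriction. In general it need not pay. The rule jumps upward at $\pm\lambda$, and hence no pretest is safe. The same applies to one-sided pretests.

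In Example 2, as $\vartheta\downarrow0$, the small model has expected underfit 1 and the large model has 2. AIC, which always uses one of the two, has 2.198.

### 3.2 Model Averaging

In regular problems, placing weight on a superfluous regressor can only hurt. The same is true with a single regressor of any kind, since Corollary 4 gives $R(\delta)=\kappa\,\mathrm E\,\delta(Z)^2$. With a unit root and an intercept it is false.

**Proposition 7** *Let $y_t$ be a driftless Gaussian random walk. Let the small model be a random walk with estimated drift, and the large model a first-order autoregression with intercept. Their expected underfits are 1 and 3. If the large model's forecast is given a constant weight $\omega\in[0,1]$, the expected underfit is at most $1-\frac43\omega+\frac{10}3\omega^2$.*

Every weight in $(0,\frac25)$ therefore improves on the true small model. The error in the estimated root offsets part of the error in the estimated drift.

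## 4 Qrinkage

Take the small model as the gravity model. We move the unrestricted estimate along the line towards it until the criterion has fallen by $\psi>0$, or the small model is reached. The large model then has weight

$$\omega(S)=\big(1-\sqrt{\psi/S}\,\big)_+ .$$

For $k_1=1$ and $\psi=1$ this is the rule $\delta(t)=\mathrm{sign}(t)(|t|-1)_+$ of Hansen (2007).

### 4.1 Unit Roots

For the random walk without intercept, (1) gives the expected underfit in closed form. Here $\Phi$ is the standard normal distribution function.

| Rule | Expected underfit |
|---|---|
| Least squares | $2$ |
| Bias correction by $c$ standard errors | $2(1+c^2)$ |
| AIC | $2\,\mathrm P(\chi^2_{(3)}>2)=1.145$ |
| Dickey–Fuller pretest, critical value $-\lambda$ | $2\{\Phi(-\lambda)+\lambda\phi(\lambda)\}$ |
| Qrinkage, $\psi=1$ | $8\Phi(-1)-4\phi(1)=0.301$ |

Each entry is twice the value for the same rule in a regular problem. Qrinkage removes 85% of the underfit in both cases, and none of this gain comes from the bias. Shrinking only the explosive estimates gains exactly as much as shrinking only the stationary ones.

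### 4.2 Partial Qrinkage

With unrestricted regressors in the model, bias can make shrinkage more useful, as Hansen expected. Proposition 7 shows this for constant weights. In the limit of Example 2, qrinkage with $\psi=1$ has expected underfit 0.759, which is below that of the true small model. Moreover, qrinkage is safe for any number of restrictions.

**Theorem 8** *Under Assumption 1 with $\kappa_1>0$, for every $k_1\ge1$ and $\psi>0$,*

$$\mathrm E\{e^0+\omega(S)d\}^2<\kappa .$$

## 5 Concluding Remarks

The one-for-one law fails with persistent regressors, but overfit and underfit remain exactly related once leverage is taken into account. The relation restricts the weighted distribution of a $t$-ratio through the sharp bound (3). It also shows that qrinkage towards a true restriction always improves on least squares, whereas a test of that restriction may not. Multi-step forecasts, conditional heteroskedasticity, and gravity models that are only approximately true are not covered here.

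## References

Bercu, B. (2004): "On the Convergence of Moments in the Almost Sure Central Limit Theorem for Martingales with Statistical Applications," *Stochastic Processes and their Applications*, 111, 157–173.

Bercu, B., P. Cénac, and G. Fayolle (2009): "On the Almost Sure Central Limit Theorem for Vector Martingales: Convergence of Moments and Statistical Applications," *Journal of Applied Probability*, 46, 151–169.

Bogachev, V. I., and M. Röckner (1995): "Regularity of Invariant Measures on Finite and Infinite Dimensional Spaces and Applications," *Journal of Functional Analysis*, 133, 168–223.

Diebold, F. X., and L. Kilian (2000): "Unit-Root Tests Are Useful for Selecting Forecasting Models," *Journal of Business and Economic Statistics*, 18, 265–273.

Ethier, S. N., and T. G. Kurtz (1986): *Markov Processes: Characterization and Convergence*. Wiley, New York.

Hansen, B. E. (2010): "Averaging Estimators for Autoregressions with a Near Unit Root," *Journal of Econometrics*, 158, 142–155.

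Hansen, P. R. (2007): "In-Sample and Out-of-Sample Fit: Their Joint Distribution and its Implications for Model Selection and Model Averaging," working paper, Stanford University.

Ing, C.-K. (2001): "A Note on Mean-Squared Prediction Errors of the Least Squares Predictors in Random Walk Models," *Journal of Time Series Analysis*, 22, 711–724.

Ing, C.-K., J.-L. Lin, and S.-H. Yu (2009): "Toward Optimal Multistep Forecasts in Non-Stationary Autoregressions," *Bernoulli*, 15, 402–437.

Ing, C.-K., C.-Y. Sin, and S.-H. Yu (2010): "Prediction Errors in Nonstationary Autoregressions of Infinite Order," *Econometric Theory*, 26, 774–803.

Kurtz, T. G., and P. Protter (1991): "Weak Limit Theorems for Stochastic Integrals and Stochastic Differential Equations," *Annals of Probability*, 19, 1035–1070.

Lai, T. L., and D. Siegmund (1983): "Fixed Accuracy Estimation of an Autoregressive Parameter," *Annals of Statistics*, 11, 478–485.

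Lai, T. L., and C. Z. Wei (1982): "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics*, 10, 154–166.

Meyn, S. P., and R. L. Tweedie (1993): "Stability of Markovian Processes III: Foster–Lyapunov Criteria for Continuous-Time Processes," *Advances in Applied Probability*, 25, 518–548.

Stein, C. M. (1981): "Estimation of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 9, 1135–1151.

Wei, C. Z. (1987): "Adaptive Prediction by Least Squares Predictors in Stochastic Regression Models with Applications to Time Series," *Annals of Statistics*, 15, 1667–1682.

Yor, M. (1995): "Random Brownian Scaling and Some Absolute Continuity Relationships," in *Seminar on Stochastic Analysis, Random Fields and Applications*, pp. 243–252. Birkhäuser, Basel.

## A Appendix of Proofs

**Lemma A.1** *Under Assumption 1, for all smooth, compactly supported functions $\omega$ and $\delta$ on $\mathbb R$,*

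$$\mathrm E\big[\omega(S)\{p-d^2-2e^0d\}+2\omega'(S)d^2\big]=0, \tag{A.1}$$

*and, if $k_1=1$,*

$$\mathrm E\big[u^2\{\delta'(\tau)-\tau\delta(\tau)\}\big]=2\,\mathrm E\big[e^0u\,\delta(\tau)\big]. \tag{A.2}$$

*Identity (A.1) also holds with $(S,p,d,e^0)$ replaced by $(T,h,e,0)$ or by $(T^0,h^0,e^0,0)$.*

**Proof.** The last two versions compare an empty model with the large or the small model. The argument covers all three comparisons, because we always truncate by the large model's $(h_n,T_n)$, which bounds all the other statistics.

*Step 1: updating.* Put $r_n=1+h_n^0/n$. The least squares updating formulas are

$$D_{n+1}=D_n+\tilde w_n\tilde w_n^{\mathrm T}/r_n,\qquad N_{n+1}=N_n+\tilde w_n(\varepsilon_{n+1}-e_n^0/\sqrt n)/r_n .$$

If more than one regressor is tested, set $u_n=\sqrt{p_n}$ and $\tau_n=d_n/u_n$, with $0/0=0$. Define

$$a_n=\frac{u_n}{\sqrt{nr_n}},\qquad c_n=\frac{e_n^0}{\sqrt{nr_n}},\qquad \eta_n=\frac{\varepsilon_{n+1}}{\sqrt{r_n}}-c_n .$$

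Choose coordinates in which $D_n=I$ and $\tilde w_n/\sqrt{r_n}=(a_n,0,\ldots,0)^{\mathrm T}$. This shows that

$$S_{n+1}=S_n-\tau_n^2+(\tau_n^+)^2,\qquad \tau_n^+=\frac{\tau_n+a_n\eta_n}{\sqrt{1+a_n^2}}, \tag{A.3}$$

and that $\tau_{n+1}=\tau_n^+$ if one regressor is tested. The updating formula for the residual sum of squares gives $T_{n+1}^0-T_n^0=\varepsilon_{n+1}^2-\eta_n^2$.

*Step 2: expected increments.* For (A.2), let $G'=\delta$ and $F_n=G(\tau_n)$. For (A.1), let $\Omega'=\omega$, $F_n=\Omega(S_n)$, and $G(t)=\Omega(S_n-\tau_n^2+t^2)$. In both cases $F_n$ is bounded and $F_{n+1}-F_n=G(\tau_n^+)-G(\tau_n)$. Since $S_n\ge\tau_n^2$, the function $G'$ vanishes outside a fixed interval $[-L,L]$, and $G$ and its first three derivatives have nonrandom bounds.

Let $\mu_n=\mathrm E(F_{n+1}-F_n|\mathcal F_n)$. On $\{h_n+T_n\le2K\}$, Taylor's formula gives, uniformly,

$$n\mu_n=\Psi_n+O(n^{-1/2}),\qquad \Psi_n=\tfrac12u_n^2\{G''(\tau_n)-\tau_nG'(\tau_n)\}-u_ne_n^0G'(\tau_n). \tag{A.4}$$

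Substituting for $G$ shows that $\Psi_n$ is a continuous function of the vector in Assumption 1(ii), and that the identity to be proved is $\mathrm E\Psi=0$.

We also need a bound without truncation. With $\bar a_n=\min(|a_n|,1)$,

$$|\mu_n|\le C(\bar a_n^2+\bar a_n|c_n|). \tag{A.5}$$

This is trivial if $|a_n|>1$. Otherwise, deleting $c_n$ from $\eta_n$ changes $G(\tau_n^+)$ by at most $C|a_nc_n|$, so we may suppose that $c_n=0$. If $|\tau_n|\le2L+2$, the first two conditional moments of $\tau_n^+-\tau_n$ are $O(a_n^2)$, and Taylor's formula applies. If $|\tau_n|>2L+2$, then $G(\tau_n^+)=G(\tau_n)$ unless $|a_n\varepsilon_{n+1}|>1$, an event of conditional probability at most $a_n^2$.

*Step 3: truncation.* Let $N\to\infty$ and $m=\lceil\log N\rceil$. All sums run over $m\le n<N$. By Assumption 1(iii), we can choose $\kappa_N\to\kappa$ such that $\mathrm P(\log\det V_N\le\kappa_N\log N)\to1$. Define

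$$J_n=1\{\det V_m\ge1,\ \log\det V_{n+1}\le\kappa_N\log N\}.$$

These indicators are $\mathcal F_n$-measurable and nonincreasing, and $\mathrm P(J_{N-1}=1)\to1$. With $\ell_n=\log(1+h_n/n)$, we have $\sum J_n\ell_n\le\kappa_N\log N$.

Let $\chi_n\in[0,1]$ be a continuous function of $h_n+T_n$ that equals one below $K$ and zero above $2K$. By Assumption 1(ii), $\sum\mathrm E(J_n\chi_n\ell_n)/\log N\to\mathrm E(\chi h)$. Since $\bar a_n^2\le2\ell_n$ and $\kappa=\mathrm E\,h$,

$$\limsup_N\frac1{\log N}\sum\mathrm E\{J_n(1-\chi_n)\bar a_n^2\}\le2\,\mathrm E\{(1-\chi)h\}\equiv\epsilon_K, \tag{A.6}$$

and $\epsilon_K\to0$ as $K\to\infty$.

Next, $\mathrm E(T_{n+1}^0-T_n^0|\mathcal F_n)=1-1/r_n-c_n^2\le\ell_n-c_n^2$, and $0\le T_n^0\le\sum_{t\le n}\varepsilon_t^2$. Multiplying by $J_n$ and telescoping gives

$$\sum\mathrm E(J_nc_n^2)\le\kappa_N\log N+m. \tag{A.7}$$

It follows that $\mathrm E\{\chi(e^0)^2\}\le\kappa+1$ for every $K$. So $e^0$ is square integrable, and $|\Psi|\le C(p+\sqrt p\,|e^0|)$ is integrable.

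*Step 4: conclusion.* The sum $\sum J_n(F_{n+1}-F_n)$ telescopes and is bounded. Hence $\sum\mathrm E(J_n\mu_n)/\log N\to0$. Split each term using $\chi_n$ and $1-\chi_n$. By (A.4), the first part converges to $\mathrm E(\chi\Psi)$. By (A.5)–(A.7) and the Cauchy–Schwarz inequality, the absolute value of the second part has limit superior at most $C(\epsilon_K+\sqrt{\epsilon_K})$. Letting $K\to\infty$ gives $\mathrm E\Psi=0$. ■

**Proof of Theorem 1.** Lemma A.1 gives

$$\mathrm E\{h\,\omega(T)\}=\mathrm E\big[e^2\{\omega(T)-2\omega'(T)\}\big].$$

Cutoff functions $\omega$ that are nonincreasing on $[0,\infty)$ show that $\mathrm E\,e^2\le\kappa$. By dominated convergence the identity then extends to $\omega(t)=\exp(-st)$ for $s\ge0$. This yields

$$\mathrm E\{e^2\exp(-sT)\}=(1+2s)^{-1}\,\mathrm E\{h\exp(-sT)\}.$$

Since $(1+2s)^{-1}$ is the Laplace transform of $\chi^2_{(2)}$, (2) follows. The small model is treated in the same way. ■

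**Proof of Proposition 2.** We use Theorem 2.2 of Kurtz and Protter (1991): if adapted integrands converge jointly with martingale integrators that are bounded in $L^2$, then the stochastic integrals converge jointly with them. Hence $n^{-1/2}K_n^{-1}M_n\xrightarrow{d}\int_0^1X\,dB$, jointly with the regressors. The continuous mapping theorem gives part (ii).

Let $\mathcal V(s)=\int_0^sXX^{\mathrm T}$ and $\bar\kappa=\sum(2H_i+1)$. Then $n^{-\bar\kappa}\det V_n\xrightarrow{d}\det\mathcal V(1)$, so it remains to show that $\mathrm E\,h=\bar\kappa$.

Fix $s\in(0,1]$ and take limits along the sample sizes $\lfloor ns\rfloor$. We find that $s^{-\bar\kappa}\det\mathcal V(s)$ has the law of $\det\mathcal V(1)$, and that $h(s)=sX(s)^{\mathrm T}\mathcal V(s)^{-1}X(s)$ has the law of $h$. Thus $A=\log\det\mathcal V(1)$ and $A'=\log\det\mathcal V(\frac12)+\bar\kappa\log2$ have the same law, and

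$$A-A'=\int_{1/2}^1\{h(s)-\bar\kappa\}\frac{ds}s\ \ge\ -\bar\kappa\log2 .$$

If $A$ and $A'$ are both clipped at $\pm L$, their difference has mean zero. Its positive and negative parts increase with $L$ to those of $A-A'$. Hence $\mathrm E(A-A')=0$, which gives $\mathrm E\,h=\bar\kappa$. The same argument applies to $z_t$ alone. ■

**Proof of Theorem 3.** Define $b^*(t)=\mathrm E(e^0u|\tau=t)/\mathrm E(u^2|\tau=t)$. By the conditional Cauchy–Schwarz inequality and Theorem 1,

$$\int(b^*)^2d\nu\le\mathrm E(e^0)^2/\kappa_1=\kappa_0/\kappa_1 .$$

Identity (A.2) reads $\int\delta'\,d\nu=\int(t+2b^*)\delta\,d\nu$. So the distributional derivative of $\nu$ is the locally finite measure $-(t+2b^*)\nu$. It follows that $\nu$ has a density $f$. The derivative is then a locally integrable function, so $f$ is locally absolutely continuous and

$$f'=-(t+2b^*)f. \tag{A.8}$$

Thus $I(f)=4\int(b^*)^2f$, which proves (3).

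Now take $\delta(t)=t\chi(t/L)$ for a smooth cutoff $\chi$ with values in $[0,1]$. Then $q_L=\int t^2\chi(t/L)f\,dt$ satisfies $q_L\le C+2\sqrt{q_L\kappa_0/\kappa_1}$, so the second moment is finite. By (A.8), $(1+|t|)f'$ is integrable. ■

**Proof of Theorem 5.** Fix $\vartheta>0$ and $\gamma\ge0$ such that $g_0=\inf(b^2+\gamma^2)>0$. Let $\zeta_n=\sum_{t\le n}z_t\varepsilon_t/(\sum_{t\le n}z_t^2)^{1/2}$, and start from $x_1=(1,0)^{\mathrm T}$ and $x_2=(1,1)^{\mathrm T}$. At each $n\ge2$ draw new independent fair signs $s_n,s_n'$, and choose $z_{n+1}$ and $w_{n+1}$ so that

$$v_n\equiv\frac{\sqrt n\,z_{n+1}}{(\sum_{t\le n}z_t^2)^{1/2}}=b(\tau_n)+\gamma s_n,\qquad u_n=\zeta_n+\vartheta s_n' .$$

Then $T_n^0=\zeta_n^2$, $h_n^0=v_n^2$, and $e_n^0=v_n\zeta_n$. By (A.3), the state $(\zeta_n,\tau_n)$ is a Markov chain.

*Step 1: tightness.* With $q_n=v_n^2/n\le C/n$, the recursions give

$$\mathrm E(\zeta_{n+1}^4|\mathcal F_n)=\frac{\zeta_n^4+6q_n\zeta_n^2+3q_n^2}{(1+q_n)^2},$$

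$$\mathrm E(\tau_{n+1}^2|\mathcal F_n)\le\tau_n^2-\frac{a_n^2\tau_n^2}{2(1+a_n^2)}+2c_n^2+a_n^2 .$$

Given the state, $v_n^2$ has mean at least $g_0$, and $|u_n|\ge\vartheta$ with probability at least $\frac12$. So first $\mathrm E\zeta_n^4$, and then $\mathrm E\tau_n^2$, satisfies an inequality $m_{n+1}\le(1-\epsilon/n)m_n+C/n$ with $\epsilon>0$. Both sequences are therefore bounded.

*Step 2: Assumption 1(ii).* Uniformly on compact sets of states, the increments have third absolute moments $O(n^{-3/2})$. Their conditional mean and covariance, multiplied by $n$, converge to

$$\begin{pmatrix}-\frac12(b^2+\gamma^2)\zeta\\[2pt]-\frac12(\zeta^2+\vartheta^2)\tau-\zeta^2b\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}b^2+\gamma^2&b\zeta\\ b\zeta&\zeta^2+\vartheta^2\end{pmatrix},$$

where $b=b(\tau)$. These coefficients are smooth, and the determinant is at least $g_0\vartheta^2$. The associated generator $\mathcal A$ satisfies

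$$\mathcal A\zeta^2\le C-g_0\zeta^2,\qquad \mathcal A\tau^2\le\vartheta^2(1-\tau^2)+(1+b^2)\zeta^2 .$$

Hence $W=1+A\zeta^2+\tau^2$ satisfies $\mathcal AW\le C-\epsilon W$ when $A$ is large. The diffusion is therefore nonexplosive, and ellipticity makes compact sets petite. By Meyn and Tweedie (1993, Theorem 6.1), its transition laws $P_L$ converge in total variation to an invariant law $\Pi$ as $L\to\infty$, uniformly over compact sets of starting points.

The convergence of the local moments implies that the chain, on the time scale $\log n$, converges to this diffusion whenever its initial laws converge (Ethier and Kurtz, 1986, Chapter 7, Theorem 4.1). Start it at time $\lfloor n\exp(-L)\rfloor$. Every subsequential limit of the law of $(\zeta_n,\tau_n)$ then has the form $\Pi_LP_L$, for every $L$, where the $\Pi_L$ belong to one tight family. So the limit is $\Pi$. The statistics are continuous functions of the state and the signs, and part (ii) follows.

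*Step 3: Assumption 1(iii).* The argument in Step 2 also applies conditionally on events in $\mathcal F_m$ whose probabilities are bounded away from zero, provided that $n/m\to\infty$. Thus $h_m$ and $h_n$ are asymptotically independent as $n/m\to\infty$. By Step 1, $h_n=u_n^2+v_n^2$ is bounded in $L^2$. Truncation and Chebyshev's inequality give

$$\frac1{\log N}\sum_{n<N}\frac{h_n}n\xrightarrow{p}\mathrm E\,h .$$

Since $\sum h_n^2/n^2<\infty$ almost surely, we may replace $h_n/n$ by $\log(1+h_n/n)$. This proves part (iii).

*Step 4: the weighted law.* Averaging over the signs gives $b^*=\rho b$, where

$$\rho(t)=\frac{\mathrm E(\zeta^2|\tau=t)}{\mathrm E(\zeta^2|\tau=t)+\vartheta^2}\in[0,1].$$

By (A.8), $f=f_{\rho b}$. Uniformly in $\vartheta$, these densities are bounded above by $Ce^{-t^2/4}$ and bounded away from zero on compact sets. Theorem 1 for the small model gives

$$\kappa_0=\mathrm E\{(b^2+\gamma^2)\zeta^2\}=\mathrm E(b^2+\gamma^2)\ge g_0 .$$

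So $\kappa_1=\mathrm E\zeta^2+\vartheta^2$ stays away from zero, and $\int(1-\rho)f=\vartheta^2/\kappa_1\to0$ as $\vartheta\downarrow0$. Hence $\rho\to1$ in $L^1$ on compact sets, and $f\to f_b$ pointwise. Finally,

$$\frac{\kappa_0}{\kappa_1}=\int(b^2+\gamma^2)\rho f\,dt\ \to\ \frac{I(f_b)}4+\gamma^2 .$$

The choice $\gamma^2=r-I(f_b)/4$ completes the proof. ■

**Proof of Theorem 6.** Expanding the square and using (A.8),

$$R(\delta)=\kappa_0+\kappa_1\int(2b^*\delta+\delta^2)f\,dt=\kappa_0+\kappa_1\int\{(\delta^2-t\delta)f-\delta f'\}\,dt .$$

Both $(1+|t|)f$ and $(1+|t|)f'$ are integrable, so $\delta f$ vanishes at infinity. Integration by parts on each smooth piece gives (4). Sufficiency of the condition follows. (If $\kappa_1=0$, every rule has $R(\delta)=\kappa$.)

For necessity, fix $t_0$ and take $b(t)=\frac A2\tanh(t-t_0)$, so that $f_b(t)\propto\phi(t)\cosh(t-t_0)^{-A}$. As $A\to\infty$, this density concentrates at $t_0$, with $\int(t-t_0)^2f_b\to0$. Also $f_b(t_0)\to\infty$, while $f_b(t)\to0$ for $t\ne t_0$.

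Evaluate the expression in braces in (4) at $f_b$. If $\delta$ jumps upward at $t_0$, it tends to infinity. If $t_0$ is interior to a smooth piece, it tends to $\delta'(t_0)-t_0\delta(t_0)+\delta(t_0)^2$. So when the condition fails, the expression exceeds one for some $t_0$ and $A$. By Theorem 5 and dominated convergence, it exceeds one in some design, and in that design $R(\delta)>\kappa$. ■

**Proof of Proposition 7.** Proposition 2 gives $\kappa_0=1$ and $\kappa_1=2$. Let $\tilde B=B-\int_0^1B$ and $U=\int_0^1\tilde B^2$. By Itô's formula,

$$e^0=B(1),\qquad p=\frac{\tilde B(1)^2}U,\qquad d=\frac{\tilde B(1)\{\tilde B(1)^2-\tilde B(0)^2-1\}}{2U}.$$

Use the Karhunen–Loève expansion $\tilde B(s)=\sum_{j\ge1}\sqrt2\,\xi_j\cos(j\pi s)$, where the $\xi_j\sim\mathrm N\{0,(j\pi)^{-2}\}$ are independent. Then $U=\sum\xi_j^2$, which has negative moments of all orders. Let $Y_1$ and $Y_2$ be the sums of $\sqrt2\,\xi_j$ over odd and even $j$, respectively. We have $\tilde B(0)=Y_2+Y_1$, $\tilde B(1)=Y_2-Y_1$, and $B(1)=-2Y_1$. By symmetry in the sign of $Y_1$,

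$$\mathrm E(e^0d)=\mathrm E\,\frac{4Y_1^2Y_2^2-Y_1^2}U,\qquad 2=\mathrm E\,p=\mathrm E\,\frac{Y_1^2+Y_2^2}U .$$

Write $1/U=\int_0^\infty\exp(-sU)\,ds$. Under the law tilted by $\exp(-sU)$, the $\xi_j$ are independent centered normals with variances $(j^2\pi^2+2s)^{-1}$. So $Y_1$ and $Y_2$ are independent under this law, with $\mathrm{var}\,Y_2\le\frac1{12}$ and $\mathrm{var}\,Y_2\le\mathrm{var}\,Y_1$. Integrating over $s$, the second inequality gives $\mathrm E(Y_1^2/U)\ge1$. The first gives

$$\mathrm E(e^0d)\le-\tfrac23\,\mathrm E(Y_1^2/U)\le-\tfrac23 .$$

By Theorem 1, $\mathrm E\,d^2=2-2\mathrm E(e^0d)$. Therefore

$$\mathrm E(e^0+\omega d)^2=1+2\omega^2+2\omega(1-\omega)\,\mathrm E(e^0d)\le1-\tfrac43\omega+\tfrac{10}3\omega^2.\qquad■$$

**Proof of Theorem 8.** By Theorem 1, $p$, $d^2$, and $e^0d$ are integrable. Identity (A.1) then says that the distributional derivative of the measure $\mathrm E[d^2\,1\{S\in\cdot\}]$ is a finite measure. So this measure has no atom at $\psi$. By smoothing and dominated convergence, (A.1) holds for the qrinkage weight, which is bounded and Lipschitz. Hence

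$$\mathrm E(e^0+\omega d)^2=\kappa_0+\mathrm E\{\omega p+2\omega'd^2-\omega(1-\omega)d^2\}.$$

For $S>\psi$ we have $2\omega'=(1-\omega)/S$, so that

$$\kappa-\mathrm E(e^0+\omega d)^2=\mathrm E\big[p\,1\{S\le\psi\}\big]+\mathrm E\Big[(1-\omega)\Big(p-\frac{d^2}S+\omega d^2\Big)1\{S>\psi\}\Big].$$

Since $d^2\le pS$, the combined integrand is nonnegative, and it is positive whenever $p>0$. This event has positive probability because $\kappa_1>0$. ■
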